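\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\voc}{\mathcal V}
\newcommand{\bx}{{\bf x}}
\newcommand{\nspl}{n_{\rm spl}}
\newcommand{\neff}{n_{\rm eff}}
\newcommand{\err}{{\rm err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient Descent Learns the Features\\ that Long-Tailed Learning Requires}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laurent, von Brecht and Bresson introduced a long-tailed data model on which the nearest neighbor rule fails for every fixed feature map. In their experiments, a neural network classified rare subcategories from a single example. We prove such a guarantee for networks made of a word embedding, a LayerNorm, and a linear or wide nonlinear head, trained jointly on the regularized cross entropy. \emph{Every} approximate second-order stationary point gives nearly equal representations to synonyms and generalizes to subcategories seen once. Gradient descent converges to such a point, and a perturbed version finds one in polynomial time. A training set with a constant number of tokens per vocabulary word suffices, and no algorithm can improve on this by more than a constant factor. The generalization bound extends to arbitrary word frequencies and to ambiguous words.
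\end{abstract}

\section{Introduction}

A common explanation for the success of neural networks on long-tailed data is that they learn features from frequent subcategories and reuse them on rare ones. Laurent, von Brecht and Bresson \cite{LBB} built a data model in which this explanation can be examined. They proved that a nearest neighbor rule fails on the rare subcategories, whatever feature map is fixed in advance. The other half of the explanation, that training finds features which succeed, was supported by experiments. In a sequel \cite{FC} they described optimal word embeddings in the large sample limit, under symmetry assumptions, and left the under-sampled case open.

The large sample limit removes the tail. When a subcategory has one training example, the network can fit that example by memorizing its words. The loss is non-convex, and the output layer alone has more parameters than there are training sentences. One has to explain why training does not stop at a memorizing solution.

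We show that such solutions are unstable. With $R$ categories, a bounded number of training sentences in each, and sentences of $L\gtrsim\log R$ words, all approximate second-order stationary points of the training loss satisfy, in expectation,
\[
\text{error on subcategories seen once}\;\lesssim\;
\frac{\text{size of the vocabulary}}{\text{number of tokens in the training set}}.
\]
An embedding dimension of order $\log R$ is enough, however many words and concepts there are. When word frequencies are uneven, the numerator can be replaced by a smaller effective size. All layers are trained together on one training set.

Section \ref{sec:model} describes the data and the network, and Section \ref{sec:main} states the main theorem. Section \ref{sec:gd} shows that gradient descent reaches the points covered by the theorem, and that the amount of data it uses is optimal. Section \ref{sec:outline} outlines the proof. Complete proofs are in the appendix.

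{\bf Related work.} The closest works are \cite{LBB,FC}. Feldman \cite{Feldman} showed that long tails can force a learner to fit its rare examples; our question is why a network that fits one example also classifies the rest of its subcategory. Li, Li and Risteski \cite{LLR} characterize optimal token embeddings for a topic model. Guarantees with few samples per task are known for convex trace norm regression \cite{BKF}.

Learning synonyms is also the central difficulty of the Random Hierarchy Model \cite{RHM}. Guarantees there are known for layerwise training \cite{Ren} and for a clustering algorithm \cite{KFW}. Layerwise training is likewise used in \cite{CM} for clustered input coordinates. Our data has a single latent level, but we treat joint training and every stable point of the empirical loss.

Two of our tools come from semidefinite programming. Gu\'edon and Vershynin \cite{GV} used Grothendieck's inequality to control sparse random graphs. Mei, Misiakiewicz, Montanari and Oliveira \cite{MMMO} tested the Hessian of a quadratic function on a product of spheres against a Gaussian image of a reference configuration; see also \cite{MABB}. In those problems the cost matrix is given. Here it is made of the residuals of the trained classifier, so it depends on the data and on the point under study.

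\section{The Data Model and the Network}\label{sec:model}

We have a vocabulary $\voc$ of $n_w$ words and a finite set of concepts. Concept $c$ has probability $\pi_c$ and emits words according to a distribution $\nu_c$ on $\voc$. The overall word frequencies are $\mu=\sum_c\pi_c\nu_c$.

There are $R$ categories. Each has between $1$ and $\nspl$ training sentences, divided in a prescribed way into nonempty subcategories. A subcategory is {\bf familiar} if it has at least two training sentences, and {\bf unfamiliar} otherwise. We assume that at least $R/\nspl$ categories contain a familiar subcategory. In each category one subcategory, of either kind, is designated for testing.

\noindent\fbox{\parbox{0.98\textwidth}{
\begin{enumerate}[label=(\roman*)]
\item Independently for each subcategory, draw concepts $c_1,\dots,c_L$ i.i.d.\ from $\pi$.
\item Generate each sentence $\bx=[x_1,\dots,x_L]$ of that subcategory by drawing $x_\ell\sim\nu_{c_\ell}$ independently.
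\item To test, choose a category uniformly and generate a new sentence from its designated subcategory.
\end{enumerate}}}

The learner sees the training sentences and their categories. It is told nothing about concepts or subcategories.

The model of \cite{LBB}, which we call the {\bf basic model}, is a special case. A uniformly random partition $\varphi$ splits $\voc$ into $n_c\ge2$ concepts of equal size, and $\pi$ and the $\nu_c$ are uniform. Each category has one subcategory with $\nspl-1$ sentences and one with a single sentence. The latter is tested.

A \emph{word representation} is a family $W=(w_v)_{v\in\voc}$ of unit vectors in a Euclidean space. We set
\[
\rho_0(W)=\Big\|\sum_v\mu(v)w_v\Big\|^2,\qquad
\rho_1(W)=\sum_c\pi_c\Big\|\sum_v\nu_c(v)w_v\Big\|^2 .
\]
These are the mean inner products between two independent words and between two words emitted by the same concept. By Jensen's inequality $0\le\rho_0\le\rho_1\le1$. The mean squared distance between synonyms is $2(1-\rho_1)$.

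\begin{definition}
The model has signal strength $\gamma$ if some word representation $W^\star$ has $\rho_0(W^\star)=0$ and $\rho_1(W^\star)\ge\gamma$.
\end{definition}

If $n_c\ge2$ equally likely concepts have disjoint supports, mapping them to the $n_c$-th roots of unity gives $\gamma=1$. This covers the basic model and the Zipf model of \cite{FC}. If each word is then replaced, with probability $p$, by a random word from $\mu$, the same map gives $\gamma=(1-p)^2$.

{\bf The network.} Each word has a trainable embedding $e_v\in\real^d$. The embeddings are normalized, concatenated, and passed to a head:
\[
w_v=\frac{e_v}{\|e_v\|},\qquad z(\bx)=\frac1{\sqrt L}[w_{x_1},\dots,w_{x_L}],\qquad
f_r(\bx)=\ip{u_r}{\psi(z(\bx))}+b_r .
\]
Up to scale, the normalization is a LayerNorm without learnable parameters, written in coordinates on the hyperplane of centered vectors. Let $\theta=((e_v),U,b)$, where $U$ has rows $u_r$. The loss on the training pairs $(\bx_i,y_i)$ is
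\begin{equation}\label{loss}
F(\theta)=\sum_i\Big(\log\sum_{r}e^{f_r(\bx_i)}-f_{y_i}(\bx_i)\Big)+\frac{\|U\|_F^2}{2\beta},\qquad\beta=\tau\log R .
\end{equation}
Here $\tau>0$ is any constant; $\log R$ is the scale of scores at which a softmax over $R$ categories becomes confident. We write $\err(\psi,\theta)$ for the probability that the category of the test sentence does not receive the strictly largest score. We consider three heads.
\begin{enumerate}[label=(H\arabic*)]
\item $\psi(z)=z$. This is the normalized network of \cite{FC}, with output biases.
\item $\psi(z)=M^{-1/2}\tanh(H^0z)$, where $H^0\in\real^{M\times Ld}$ is a frozen standard Gaussian matrix.
\item $\psi(z)=M^{-1/2}\tanh(Hz)$, where $H$ is trained too and $\|H-H^0\|_F^2/(2\beta)$ is added to \eqref{loss}.
\end{enumerate}
A \emph{random initialization} is any law with a density on the set where $1<\|e_v\|<3/2$ for all $v$ and where $U$, $b$ and, for (H3), $H-H^0$ have Euclidean norm at most $1/(8\nspl R)$.

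\section{Statement and Discussion of Main Results}\label{sec:main}

We begin with a special case, which puts the two halves of the thesis of \cite{LBB} side by side.

\begin{theorem}\label{thm:special}
Consider the basic model with $n_c$ fixed, $\nspl=3$ and $R=n_w$. Let $\tau=1$, $M=n_w^2$ and $L=d=\lceil C_0\log n_w\rceil$, where $C_0$ is a large constant. As $n_w\to\infty$:
\begin{enumerate}[label=(\alph*)]
\item For each of the three heads, gradient descent from a random initialization, with a suitable constant step size, yields a network whose expected error on unfamiliar sentences tends to $0$.
\item The expected error of the nearest neighbor rule on the best fixed feature map tends to $1$.
\end{enumerate}
\end{theorem}

Part (b) is an evaluation of the bound of \cite{LBB}. Part (a) comes from a statement about the whole loss landscape, which uses only one property of the head. Fix $\kappa\in C^2([-1,1])$ with $\kappa'>0$, and let $\mathbb S$ be the unit sphere of $\real^{Ld}$. A $C^2$ map $\psi$ is \emph{$\delta$-accurate} if the function
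\begin{equation}\label{accurate}
(z,z')\mapsto\ip{\psi(z)}{\psi(z')}-\kappa(\ip z{z'})
\end{equation}
on the manifold $\mathbb S\times\mathbb S$ has value, gradient and Hessian bounded in norm by $\delta$. Derivatives are always measured in operator norm. The linear head is $0$-accurate for $\kappa(t)=t$. Lemma \ref{lem:tanh} shows that wide $\tanh$ heads are $\delta$-accurate.

\begin{definition}\label{def:stat}
Let $B\ge1$ bound the first two derivatives of $\psi$ on $\mathbb S$. The pair $(\psi,\theta)$ is $\delta$-stationary if $\psi$ is $\delta$-accurate, $0<\|e_v\|\le2$ for all $v$, and
\[
\|\nabla F(\theta)\|\le\xi,\qquad\nabla^2F(\theta)\succeq-\xi I,\qquad\text{where }\xi=\frac{\delta}{n_w+\beta B^2}.
\]
\end{definition}

With a $\delta$-accurate head, every local minimizer qualifies after its embeddings are rescaled, which does not change the network. Finally, the \emph{effective vocabulary size} is
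\[
\neff=\sum_{v}\min\{1,\,RL\,\mu(v)\},\qquad1\le\neff\le n_w .
\]

\begin{theorem}[Main Theorem]\label{thm:main}
Fix $\nspl$, $\tau$, $\kappa$ and $\gamma,\varepsilon\in(0,1]$. There are $\delta>0$ and $C_0<\infty$, depending on nothing else, with the following property. Suppose that the model has signal strength $\gamma$, that $R\ge C_0$, and that $L,d\ge C_0\log R$. Then:
\begin{enumerate}[label=(\alph*)]
\item With the expectation taken over the training set,
\[
\E\Big[\sup_{(\psi,\theta)\ \delta\text{-stationary}}\err(\psi,\theta)\Big]\;\le\;C_0\,\frac{\neff}{RL}.
\]
\item With probability at least $1-C_0\neff/(RL)$, the word representation of every $\delta$-stationary pair satisfies $\rho_1\ge\gamma-\varepsilon$ and $\rho_1-\rho_0\ge1/C_0$. If $\gamma=1$ it also satisfies $\rho_0\le\varepsilon$.
\item If $\gamma=1$, the bound in (a) also holds for the nearest neighbor rule on the learned features $z(\bx)$.
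\end{enumerate}
\end{theorem}

{\bf Interpretation.} The supremum in (a) is inside the expectation, so the stationary point may be chosen by an adversary who has seen the data. The constants do not depend on the vocabulary, on the number of concepts, or on the word frequencies. For instance, if the $k$-th most common word has frequency $O(k^{-a})$ with $a>1$, the error is $O((RL)^{-(1-1/a)})$ for vocabularies of any size.

When $\gamma=1$, part (b) says that synonyms receive nearly the same unit vector, in mean square, while the average of all word vectors is near zero. This is a finite-sample form of the feature collapse of \cite{FC}, without symmetry assumptions. Part (c) shows that the rule which fails on all fixed features succeeds on the learned ones, as was observed in \cite{LBB}.

{\bf Scope.} Our constants are large, and do not cover the values $L=9$, $R=1000$ used in the experiments of \cite{LBB}. Those experiments compute the embedding with an MLP and use stochastic gradients, whereas we use a lookup table, full gradients and a penalty. In (H3) the hidden layer stays close to its initial value, so the features are learned by the embedding. We do not prove that all pairs of distinct concepts are separated; the classification result does not need this.

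\section{Gradient Descent and the Amount of Data}\label{sec:gd}

The next theorem holds for every training set. The word ``polynomial'' refers to $n_w,R,L,d,M$ and $1/\varepsilon'$.

\begin{theorem}\label{thm:gd}
Assume the hypotheses of Theorem \ref{thm:main}, with the function $\kappa$ of the chosen head, and let $\varepsilon'\in(0,1)$. Let $M\ge C_1(Ld)^4/\varepsilon'^2$ for (H2) and $M\ge C_1R(Ld)^4/\varepsilon'^2$ for (H3), where $C_1$ is large in terms of the constants of Theorem \ref{thm:main}. There is an inverse polynomial step size such that, from a random initialization:
\begin{enumerate}[label=(\alph*)]
\item Gradient descent converges to a $\delta$-stationary pair with probability at least $1-\varepsilon'$. For (H1) the probability is $1$.
\item Gradient descent with small periodic random perturbations returns a $\delta$-stationary pair after polynomially many steps, with probability at least $1-2\varepsilon'$.
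\end{enumerate}
In both cases the expected test error is therefore at most $C_0\neff/(RL)+2\varepsilon'$.
\end{theorem}

So training succeeds once $RL$ is a large multiple of $n_w$. When $RL$ is a small multiple of $n_w$, no method does.

\begin{theorem}\label{thm:lower}
In the basic model with $\nspl\ge2$, let $m=\max\{2,\nspl-1\}$ and suppose that $R_0=\lfloor n_w/(2m^2n_c^{m+3}L)\rfloor\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If $R\le R_0$, every learning algorithm has success rate at most $1/R+1/\sqrt{R_0}$.
\item If $\nspl=2$, so that no subcategory is familiar, the same bound holds for all $R$.
\item For all $R$, the nearest neighbor rule on any fixed feature map has success rate at most $3/(2R)+1/\sqrt{R_0}$.
\end{enumerate}
\end{theorem}

Part (b) confirms that the network's success on the tail comes from the familiar subcategories.

\section{Proof Outline --- Residuals and Negative Curvature}\label{sec:outline}

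Let $K_{ij}=\ip{z(\bx_i)}{z(\bx_j)}$, and write $i\sim j$ when sentences $i$ and $j$ belong to the same subcategory. The proof has three ingredients.

The first contains all the probability. Simultaneously for all word representations, and outside about $\neff/L$ categories, $K_{ij}$ is close to $\rho_1$ for distinct $i\sim j$ and close to $\rho_0$ for $i\not\sim j$. This applies to test sentences as well.

The second uses the smallness of the gradient. It expresses the scores through the residuals $\alpha_i\in\real^R$, the differences between the one-hot labels and the softmax outputs. We deduce that the network generalizes as soon as $\rho_1-\rho_0$ is bounded away from zero.

The third uses the Hessian. We move each word in the direction of a random linear image of $w_v^\star$, and let the output layer follow. With $A_{ij}=\ip{\alpha_i}{\alpha_j}$, the absence of negative curvature gives
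\[
\sum_{i,j}A_{ij}\,\kappa'(K_{ij})\,(K^\star_{ij}-K_{ij})\;\lesssim\;\delta R,
\]
where $K^\star$ is computed from $W^\star$. We never have to find $A$. Its rows have bounded $\ell_1$ norm, its entries sum to nearly zero, and it is nonnegative within subcategories. These facts reduce the inequality to
\begin{equation}\label{key}
S_1\,\kappa'(\rho_1)(\gamma-\rho_1)+(S_0+S_1)\,\kappa'(\rho_0)\rho_0\le C\delta R,
\qquad S_0=\sum_iA_{ii},\quad S_1=\sum_{i\sim j,\ i\ne j}A_{ij}.
\end{equation}
The first term comes from the familiar subcategories and forces synonyms together. The second prevents all words from merging.

\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 2005.
\bibitem{BKF} E. Boursier, M. Konobeev, N. Flammarion. Trace norm regularization for multi-task learning with scarce data. \emph{COLT}, 2022.
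\bibitem{RHM} F. Cagnetta, L. Petrini, U. Tomasini, A. Favero, M. Wyart. How deep neural networks learn compositional data: the random hierarchy model. \emph{Phys. Rev. X}, 2024.
\bibitem{CM} E. Cornacchia, L. Massouli\'e. Learning with shallow neural networks on cluster-structured features. arXiv:2605.14927.
\bibitem{Feldman} V. Feldman. Does learning require memorization? A short tale about a long tail. \emph{STOC}, 2020.
\bibitem{GV} O. Gu\'edon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}, 2016.
\bibitem{Jin} C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem{KFW} D. Korchinski, A. Favero, M. Wyart. Learn from your own latents and not from tokens: a sample-complexity theory. arXiv:2605.27734.
\bibitem{LBB} T. Laurent, J. von Brecht, X. Bresson. Long-tailed learning requires feature learning. arXiv:2205.14553.
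\bibitem{FC} T. Laurent, J. von Brecht, X. Bresson. Feature collapse. arXiv:2305.16162.
\bibitem{Lee} J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 2019.
\bibitem{LLR} Y. Li, Y. Li, A. Risteski. How do transformers learn topic structure: towards a mechanistic understanding. arXiv:2303.04245.
\bibitem{MABB} A. McRae, P. Abdalla, A. Bandeira, N. Boumal. Nonconvex landscapes for $\mathbf Z_2$ synchronization and graph clustering are benign near exact recovery thresholds. arXiv:2407.13407.
\bibitem{MMMO} S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. \emph{COLT}, 2017.
\bibitem{Ren} Y. Ren, Y. Dandi, F. Krzakala, J. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.
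\bibitem{vdV} A. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

Sections \ref{app:reg}, \ref{app:grad} and \ref{app:hess} supply the three ingredients of Theorem \ref{thm:main}. Section \ref{app:gd} proves Theorem \ref{thm:gd}, and Section \ref{app:lower} proves Theorems \ref{thm:lower} and \ref{thm:special}. We abbreviate $n=\nspl$.

\section{Regularity of All Word Representations}\label{app:reg}

For the analysis, add one independent test sentence to the designated subcategory of each category. There are then at most $N=(n+1)R$ sentences. Given a word representation $W$, let $\bar w=\sum_v\mu(v)w_v$ and
\[
K_{ij}=\frac1L\sum_\ell\ip{w_{x_{i\ell}}}{w_{x_{j\ell}}},\qquad t_j=\frac1L\sum_\ell\ip{\bar w}{w_{x_{j\ell}}}.
\]
Fix $\delta\in(0,1)$. A category is \emph{regular for $W$} if each of its sentences $i$, the test sentence included, satisfies
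\begin{enumerate}[label=(R\arabic*)]
\item $|t_i-\rho_0|\le\delta$;
\item $|K_{ij}-t_j|\le\delta$ for all $j\not\sim i$;
\item $|K_{ij}-\rho_1|\le\delta$ for all $j\sim i$ with $j\ne i$.
\end{enumerate}
In (R2) the sentence $j$ may belong to an irregular category. Let $X$ be the maximum, over all $W$ in all dimensions, of the number of irregular categories.

\begin{lemma}\label{lem:reg}
If $L\ge64\delta^{-2}\log(8N^2)$, then $\E X\le Cn\delta^{-2}\neff/L$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the set of words that occur in the sentences, and let $m_0=\mu(\voc\setminus\mathcal D)$. Every token has law $\mu$, and one sentence from each category provides $RL$ independent tokens. Hence
\begin{equation}\label{seen}
\E|\mathcal D|\le(n+1)\neff,\qquad \E m_0\le\sum_v\mu(v)(1-\mu(v))^{RL}\le\frac{\neff}{RL}.
\end{equation}

\emph{Step 1: lists of violations.} A \emph{list} of length $q\ge1$ consists of a type in $\{1,2,3\}$ and triples $(i_k,j_k,\epsilon_k)_{k\le q}$, where $\epsilon_k=\pm1$ and the sentences $i_k$ lie in distinct subcategories. For type 1 we require $j_k=i_k$. For type 2 no $j_k$ may share a subcategory with any of $i_1,\dots,i_q$. For type 3 we require $j_k\sim i_k$ and $j_k\ne i_k$. There are at most $3(2N^2)^q$ lists of length $q$.

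Let ${\bf 1}_v$ be the one-hot vector of $v$, and let $Q=\sum_c\pi_c\nu_c\nu_c^T$. To a list we attach the matrix $P=\sum_{k,\ell}\epsilon_kP_{k\ell}$. With $v=x_{i_k\ell}$ and $v'=x_{j_k\ell}$, the summand $P_{k\ell}$ is
\[
({\bf 1}_v-\mu)\mu^T,\qquad({\bf 1}_v-\mu){\bf 1}_{v'}^T,\qquad{\bf 1}_v{\bf 1}_{v'}^T-Q
\]
for types 1, 2, 3 respectively. If $G$ is the Gram matrix of $W$, then $L^{-1}\sum_\ell\ip{P_{k\ell}}G$ is the deviation in (R1), (R2) or (R3).

Suppose $X\ge1$, and let $W$ attain $X$. One of the three conditions fails in at least $X/3$ categories. Pick one violation in each. For (R1) and (R3) these form a list. For (R2), color the subcategories red or blue at random, and keep the violations with $i$ red and $j$ blue. Some coloring keeps at least a quarter of them. Choosing the signs, we obtain in every case a list with
\begin{equation}\label{list}
q\ge X/12,\qquad\ip PG>\delta qL .
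\end{equation}

\emph{Step 2: an exponential moment.} Fix a list and $s,s'\in\{\pm1\}^{\voc}$, and condition on the subcategories that contain no $i_k$. The $qL$ variables $s^TP_{k\ell}s'$ are then independent and centered, and each lies in an interval of length $2$. Hoeffding's lemma gives $\E e^{\lambda s^TPs'}\le e^{\lambda^2qL/2}$. Take $\lambda=\delta/4$, let $\E_{s,s'}$ average over independent uniform signs, and put
\[
Y=\sum_{\text{lists}}(8N^2)^{-q}\,e^{-\lambda^2qL/2}\,\E_{s,s'}e^{\lambda s^TPs'} .
\]
Then $\E Y\le\sum_{q\ge1}3\cdot4^{-q}=1$.

Let $P_{\mathcal D}$ be the restriction of $P$ to $\mathcal D\times\mathcal D$, and let $\|P_{\mathcal D}\|_\square=\max_{s,s'}s^TP_{\mathcal D}s'$. With probability at least $4^{-|\mathcal D|}$ the signs on $\mathcal D$ attain this maximum. Jensen's inequality in the remaining signs then gives $\E_{s,s'}e^{\lambda s^TPs'}\ge4^{-|\mathcal D|}e^{\lambda\|P_{\mathcal D}\|_\square}$. So every list satisfies
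\begin{equation}\label{cut}
\lambda\|P_{\mathcal D}\|_\square\le\log Y+2|\mathcal D|+q\log(8N^2)+\lambda^2qL/2
\le Y+2|\mathcal D|+\tfrac3{64}\delta^2qL .
\end{equation}

\emph{Step 3: conclusion.} Grothendieck's inequality states that $\ip{P_{\mathcal D}}{G}\le2\|P_{\mathcal D}\|_\square$ for every Gram matrix $G$ of unit vectors. The entries of $P$ outside $\mathcal D\times\mathcal D$ have total absolute value at most $3qLm_0$. If $m_0\le\delta/6$, the list in \eqref{list} therefore has $\|P_{\mathcal D}\|_\square\ge\delta qL/4$, and \eqref{cut} gives $\delta^2qL/64\le Y+2|\mathcal D|$. In all cases,
\[
X\le\frac{768\,(Y+2|\mathcal D|)}{\delta^2L}+\frac{6Rm_0}{\delta}.
\]
Take expectations and use \eqref{seen}.
\end{proof}

\section{Consequences of a Small Gradient}\label{app:grad}

Until Subsection \ref{app:concl} the sentences are fixed. We consider a $\delta$-stationary pair with word representation $W$, and assume
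\begin{equation}\label{standing}
\log R\ge1/\delta,\qquad d\ge\beta/\delta,\qquad X\le\delta R .
\end{equation}
The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $n,\tau,\kappa$. They do not depend on $\delta$, which we take small in terms of them. By \eqref{standing} we have $\beta\ge1$ and $1/\delta\le\delta R$, and every constant is $O(\beta\delta)$.

A category is \emph{good} if it is regular for both $W$ and $W^\star$, and a sentence is good if its category is. At most $2X$ categories are not good. \emph{All sums over sentences run over training sentences only.}

Write $f_{ir}=f_r(\bx_i)$ and $\psi_i=\psi(z(\bx_i))$. Let $p_{ir}$ be the softmax probabilities, and set
\[
\alpha_{ir}={\bf 1}_{\{y_i=r\}}-p_{ir},\qquad a_i=1-p_{iy_i},\qquad
\bar a_i=\sum_{j\sim i}a_j,\qquad m_r=\sum_{j:\,y_j=r}a_j .
\]
The vectors $g_r=\nabla_{u_r}F$ and the numbers $\sigma_r=-\partial_{b_r}F$ satisfy
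\begin{equation}\label{foc}
u_r=\beta\Big(\sum_j\alpha_{jr}\psi_j+g_r\Big),\qquad\sigma_r=\sum_j\alpha_{jr},\qquad\sum_r(\|g_r\|^2+\sigma_r^2)\le\xi^2\le\delta^2 .
\end{equation}
It follows that
\begin{equation}\label{col}
\sum_{j:\,y_j\ne r}p_{jr}=m_r-\sigma_r\le n+1,\qquad\sum_j|\alpha_{jr}|\le2m_r+\delta\le2n+1 .
\end{equation}
Since $\psi$ is $\delta$-accurate, $\|\psi\|=O(1)$ on $\mathbb S$, and every training or test sentence satisfies
\begin{equation}\label{score}
f_{ir}=b_r+\beta\sum_j\alpha_{jr}\kappa(K_{ij})+O(\beta\delta).
\end{equation}

\begin{lemma}\label{lem:mass}
$\sum_ia_i\ge cR$.
\end{lemma}

\begin{proof}
By \eqref{col} and \eqref{score}, $|f_{ir}-b_r|\le C\beta(m_r+\delta)$. Suppose that at least $R/2$ categories have $m_r\le c_0$, where $c_0\le1/2$. Among them choose $r$ with the smallest bias, and let $i$ be one of its training sentences. Comparing its score with those of the other such categories gives
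\[
\tfrac12\le p_{ir}\le\tfrac2R\,e^{2C\beta(c_0+\delta)}=2R^{-1+2C\tau(c_0+\delta)} .
\]
This is impossible when $c_0$ and $\delta$ are small. Hence $\sum_rm_r\ge c_0R/2$.
\end{proof}

Sentences from other subcategories affect the scores of all good sentences in nearly the same way, so we absorb them into the biases. Define
\[
\tilde b_r=b_r+\beta\sum_j\alpha_{jr}\kappa(t_j).
\]
Adding one constant to all the $b_r$ changes neither the loss nor the predictions, so we may assume $\sum_re^{\tilde b_r}=R$. For a good sentence $i$, conditions (R1) and (R2) turn \eqref{score} into
\begin{equation}\label{local}
f_{ir}=\tilde b_r+\beta\sum_{j\sim i}\alpha_{jr}\big(\kappa(K_{ij})-\kappa(\rho_0)\big)+O(\beta\delta).
\end{equation}
Let $r\ne y_i$. In this sum $\alpha_{jr}=-p_{jr}$, and $K_{ij}\ge\rho_1-\delta\ge\rho_0-\delta$ by (R3). Call $r$ \emph{exceptional for $i$} if $\sum_{j\sim i}p_{jr}>\delta$. Then, for good $i$ and $r\ne y_i$,
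\begin{equation}\label{off}
f_{ir}\le\tilde b_r+C\beta\delta,\qquad\text{and}\qquad f_{ir}\ge\tilde b_r-C\beta\delta\ \text{ unless $r$ is exceptional for $i$.}
\end{equation}
At most $n/\delta$ categories are exceptional for a given sentence. By \eqref{col}, a given category is exceptional for $O(1/\delta)$ sentences.

\begin{lemma}\label{lem:bias}
Every category has $\tilde b_r\le C\beta\delta$. For every good training sentence, $Z_i=\sum_{r\ne y_i}e^{f_{ir}}$ satisfies $\log Z_i=\log R+O(\beta\delta)$.
\end{lemma}

\begin{proof}
The bound $Z_i\le Re^{C\beta\delta}$ follows from \eqref{off}. Fix $r$, and let $I$ be the set of good training sentences outside category $r$ for which $r$ is not exceptional. It omits $O(\delta R)$ sentences, so $\sum_{i\in I}a_i\ge cR$ by Lemma \ref{lem:mass}. Since $p_{ir}=a_ie^{f_{ir}}/Z_i$, we get
\[
n+1\ge\sum_{i\in I}p_{ir}\ge c\,e^{\tilde b_r-2C\beta\delta}.
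\]
This proves the first claim. It shows that $e^{\tilde b_r}\le R^{O(\delta)}$ for all $r$. Discarding $y_i$ and the exceptional categories,
\[
Z_i\ge e^{-C\beta\delta}\big(R-(1+n/\delta)R^{O(\delta)}\big)\ge e^{-C\beta\delta}R/2 ,
\]
where we used $1/\delta\le\log R$.
\end{proof}

\begin{lemma}\label{lem:res}
Every good training sentence has $\bar a_i\ge c$. If $j\sim i$ is a training sentence, then $(1-\rho_1)|a_i-a_j|\le C\delta$.
\end{lemma}

\begin{proof}
We have $(1-a_i)/a_i=e^{f_{iy_i}}/Z_i$. By \eqref{local}, (R3) and Lemma \ref{lem:bias},
\begin{equation}\label{odds}
\log\frac{1-a_i}{a_i}=\tilde b_{y_i}-\log R+\beta\big(\kappa(1)-\kappa(\rho_1)\big)a_i+\beta\big(\kappa(\rho_1)-\kappa(\rho_0)\big)\bar a_i+O(\beta\delta).
\end{equation}
If $\bar a_i\le1/2$, the left side is nonnegative. Then $\log R\le C\beta(\bar a_i+\delta)$, and so $\bar a_i\ge c$.

For the second claim, suppose $a_i\le a_j$. The left side of \eqref{odds} is then at least as large for $i$ as for $j$, while $y_i=y_j$ and $\bar a_i=\bar a_j$. Subtracting gives $(\kappa(1)-\kappa(\rho_1))(a_j-a_i)\le C\delta$. Finally, $\kappa'\ge c$.
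\end{proof}

\begin{lemma}\label{lem:test}
If $\rho_1-\rho_0\ge C\delta$ for a sufficiently large $C$, then $O(X)$ of the $R$ test sentences are misclassified.
\end{lemma}

\begin{proof}
For a good category $r$, \eqref{col} and Lemma \ref{lem:res} give $\sum_{j:\,y_j\ne r}p_{jr}\ge c_1$ for a constant $c_1>0$. At most $2nX$ training sentences are not good, and each has $\sum_rp_{jr}=1$. So they contribute more than $c_1/2$ to this sum for at most $4nX/c_1$ values of $r$. For every other good $r$, \eqref{off} and Lemma \ref{lem:bias} give
\[
c_1/2\le\sum_{j\text{ good},\ y_j\ne r}e^{f_{jr}}/Z_j\le n\,e^{\tilde b_r+O(\beta\delta)} .
\]
Thus $\tilde b_r\ge-O(\beta\delta)$. Let $i$ be the test sentence of such a category. By \eqref{local}, (R3) and Lemma \ref{lem:res},
\[
f_{ir}=\tilde b_r+\beta\big(\kappa(\rho_1)-\kappa(\rho_0)\big)\bar a_i+O(\beta\delta)\ge c\beta(\rho_1-\rho_0)-O(\beta\delta).
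\]
All its other scores are at most $O(\beta\delta)$, by \eqref{off} and Lemma \ref{lem:bias}.
\end{proof}

\section{Consequences of the Curvature Condition}\label{app:hess}

Let $A_{ij}=\sum_r\alpha_{ir}\alpha_{jr}$. Since $\sum_r|\alpha_{ir}|\le2$, \eqref{col} and \eqref{foc} give
\begin{equation}\label{A}
\sum_j|A_{ij}|\le4n+2,\qquad0\le\sum_{i,j}A_{ij}=\sum_r\sigma_r^2\le\delta^2 .
\end{equation}
Moreover, if $i\sim j$, then
\begin{equation}\label{Apos}
A_{ij}=a_ia_j+\sum_{r\ne y_i}p_{ir}p_{jr}\ge a_ia_j .
\end{equation}

\subsection{A Random Curve in Parameter Space}

\begin{lemma}\label{lem:curve}
$\displaystyle\sum_{i,j}A_{ij}\,\kappa'(K_{ij})(K^\star_{ij}-K_{ij})\le C\delta R$.
\end{lemma}

\begin{proof}
\emph{Step 1: moving the words.} We use the direction of \cite{MMMO}. Let $\Gamma$ be a matrix with $d$ rows and independent $\mathcal N(0,1/d)$ entries, and put
\[
\zeta_v=(I-w_vw_v^T)\,\Gamma w_v^\star,\qquad e_v(t)=e_v+t\|e_v\|\zeta_v .
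\]
In this proof, dots denote derivatives at $t=0$ and $\E$ averages over $\Gamma$. We have $\dot w_v=\zeta_v$ and $\ddot w_v=-\|\zeta_v\|^2w_v$. Also
\[
\E\ip{\zeta_v}{\zeta_{v'}}=\ip{w_v^\star}{w_{v'}^\star}\,\frac{d-2+\ip{w_v}{w_{v'}}^2}{d}.
\]
The second derivative of $\ip{w_v}{w_{v'}}$ is $2\ip{\zeta_v}{\zeta_{v'}}-(\|\zeta_v\|^2+\|\zeta_{v'}\|^2)\ip{w_v}{w_{v'}}$. Therefore
\[
\E\ddot K_{ij}=2(K^\star_{ij}-K_{ij})+O(1/d).
\]
The vectors $z_i=z(\bx_i)$ satisfy $\E\|\dot z_i\|^2\le1$ and $\E\|\ddot z_i\|^2\le3$. For a fixed $h=[h_1,\dots,h_L]\in\real^{Ld}$, Minkowski's inequality gives
\begin{equation}\label{small}
\big(\E\ip h{\dot z_i}^2\big)^{1/2}\le\frac1{\sqrt L}\sum_\ell\frac{\|h_\ell\|}{\sqrt d}\le\frac{\|h\|}{\sqrt d}.
\end{equation}
Let $k_{ij}=\ip{\psi_i}{\psi_j}$. As functions of $(z_i,z_j)\in\mathbb S\times\mathbb S$, both $K_{ij}$ and $k_{ij}$ have gradients of norm $O(1)$. By \eqref{small}, $\E\dot K_{ij}^2$ and $\E\dot k_{ij}^2$ are $O(1/d)$. The second derivative of \eqref{accurate} along the curve is at most $\delta(\|\dot z_i\|^2+\|\dot z_j\|^2+\|\ddot z_i\|+\|\ddot z_j\|)$ in absolute value. Since $1/d\le\delta$, the chain rule yields
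\begin{equation}\label{kdd}
\E\ddot k_{ij}=2\kappa'(K_{ij})(K^\star_{ij}-K_{ij})+O(\delta).
\end{equation}

\emph{Step 2: moving the output layer.} Keep $b$, $\alpha$ and $g$ at their values at $t=0$, and set
\[
u_r(t)=\beta\Big(\sum_j\alpha_{jr}\psi_j(t)+g_r\Big).
\]
By \eqref{foc} the curve $\theta(t)$ passes through $\theta$. Along it,
\begin{align*}
f_{ir}(t)&=b_r+\beta\sum_j\alpha_{jr}k_{ij}(t)+\beta\ip{g_r}{\psi_i(t)},\\
\frac{\|U(t)\|_F^2}{2\beta}&=\frac\beta2\sum_{i,j}A_{ij}k_{ij}(t)+\beta\sum_{i,r}\alpha_{ir}\ip{g_r}{\psi_i(t)}+\text{constant}.
\end{align*}
The second derivative of the $i$-th cross entropy is at most $-\sum_r\alpha_{ir}\ddot f_{ir}+\sum_rp_{ir}\dot f_{ir}^2$. When the penalty is added, the terms $\ip{g_r}{\ddot\psi_i}$ cancel, and we are left with
\[
\ddot F\le-\frac\beta2\sum_{i,j}A_{ij}\ddot k_{ij}+\sum_{i,r}p_{ir}\dot f_{ir}^2 .
\]
By \eqref{col}, \eqref{small} and $B\xi\le1$, we have $\E\dot f_{ir}^2=O(\beta^2/d)=O(\beta\delta)$. With \eqref{A} and \eqref{kdd}, this gives
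\begin{equation}\label{up}
\E\ddot F\le-\beta\sum_{i,j}A_{ij}\kappa'(K_{ij})(K^\star_{ij}-K_{ij})+C\beta\delta R .
\end{equation}

\emph{Step 3: stationarity.} We have $\ddot F=\nabla^2F[\dot\theta,\dot\theta]+\ip{\nabla F}{\ddot\theta}\ge-\xi(\|\dot\theta\|^2+\|\ddot\theta\|)$. Here $\E\|\dot e_v\|^2\le4$ and $\ddot e_v=0$. By \eqref{col}, $\E\|\dot u_r\|^2=O(\beta^2B^2)$ and $\E\|\ddot u_r\|=O(\beta B)$. So
\[
\E\ddot F\ge-C\xi(n_w+\beta^2B^2R)\ge-C\beta\delta R .
\]
Comparing with \eqref{up} proves the lemma.
\end{proof}

\subsection{The Learned Features}

\begin{lemma}\label{lem:feat}
We have $\rho_1\ge\gamma-C\delta$ and $\rho_1-\rho_0\ge c\gamma-C\delta$. If $\gamma=1$, then $\rho_0\le C\delta$.
\end{lemma}

\begin{proof}
When $i$ and $j$ are both good, $\kappa'(K_{ij})(K^\star_{ij}-K_{ij})$ is within $O(\delta)$ of
\[
\begin{cases}
0&\text{if }i=j,\\
\kappa'(\rho_1)\,(\rho_1(W^\star)-\rho_1)&\text{if }i\sim j,\ i\ne j,\\
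-\kappa'(\rho_0)\,\rho_0&\text{if }i\not\sim j .
\end{cases}
\]
By \eqref{A}, the sum of $|A_{ij}|$ is $O(R)$ over all pairs, and $O(\delta R)$ over the pairs that are not both good. We may thus substitute these values for all pairs in Lemma \ref{lem:curve}, at a cost of $O(\delta R)$. By \eqref{A} again, $\sum_{i\not\sim j}A_{ij}=-S_0-S_1+O(\delta)$. Since $S_1\ge0$ and $\rho_1(W^\star)\ge\gamma$, we obtain \eqref{key}.

Lemma \ref{lem:mass} and Cauchy--Schwarz give $S_0\ge\sum_ia_i^2\ge cR$, and \eqref{A} gives $S_1\le CR$.

Let $C_2$ be a large constant. If $1-\rho_1\le C_2\delta$, the first claim holds. Otherwise Lemma \ref{lem:res} shows that, in a good subcategory, the $a_i$ sum to at least $c$ and differ by at most $C/C_2$. So each is at least $c/(2n)$. At least $R/(2n)$ good categories contain a familiar subcategory, and \eqref{Apos} gives $S_1\ge cR$. The second term of \eqref{key} is nonnegative, so $\gamma-\rho_1\le C\delta$.

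Next, $|\rho_1\kappa'(\rho_1)-\rho_0\kappa'(\rho_0)|\le C(\rho_1-\rho_0)$. Dropping the nonnegative term $S_1\kappa'(\rho_1)\gamma$ from \eqref{key} therefore gives $\rho_0\le C(\rho_1-\rho_0+\delta)$. Hence
\[
\gamma-C\delta\le\rho_1=\rho_0+(\rho_1-\rho_0)\le C(\rho_1-\rho_0+\delta),
\]
which is the second claim. If $\gamma=1$, the first term of \eqref{key} is nonnegative, and so $\rho_0\le C\delta$.
\end{proof}

\subsection{Conclusion of the Proof of Theorem \ref{thm:main}}\label{app:concl}

Choose $\delta$ so small that Lemma \ref{lem:feat} implies both the inequalities of part (b), for large $C_0$, and the hypothesis of Lemma \ref{lem:test}. Then choose $C_0$ so large that Lemma \ref{lem:reg} applies and the first two conditions of \eqref{standing} hold.

If $X\le\delta R$, every $\delta$-stationary pair misclassifies $O(X)$ of the $R$ test sentences. If $X>\delta R$, it misclassifies at most $R\le X/\delta$ of them. The set of $\delta$-stationary pairs depends only on the training set $S$. Averaging over the test sentences gives
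\[
\sup_{(\psi,\theta)}\err(\psi,\theta)\le\frac{C}{\delta R}\,\E[X\mid S,\text{ concepts}].
\]
Part (a) follows from Lemma \ref{lem:reg}. Part (b) can fail only if $X>\delta R$, so it follows from Markov's inequality.

For part (c), let $\gamma=1$ and $X\le\delta R$, and let $i$ be a good test sentence. If $j\sim i$, then $K_{ij}\ge1-C\delta$. If $j\not\sim i$, then $K_{ij}\le t_j+\delta\le\sqrt{\rho_0}+\delta\le C\sqrt\delta$. So the nearest neighbor of $i$ lies in its own subcategory, and we conclude as for part (a). \qed

\section{Analysis of Gradient Descent}\label{app:gd}

This section adapts standard arguments to a loss that is not globally smooth. Let $F_0=nR\log R+1$. All three heads have $\|\psi\|\le1$ on $\mathbb S$, so $F<F_0$ at a random initialization. For (H3) we include $H$ in $\theta$. Define the open set
\[
\Omega=\{\theta:\ \|e_v\|>1/2\text{ for all }v,\ \ F(\theta)<F_0+1\}.
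\]
On $\Omega$, both $\|U\|_F^2$ and $\|H-H^0\|_F^2$ are at most $2\beta(F_0+1)=O(R\log^2R)=O(RLd)$.

\subsection{Accuracy of the Nonlinear Heads}

Let $\kappa(t)=\E[\tanh(g)\tanh(g')]$, where $g,g'$ are standard Gaussians with correlation $t$. Gaussian integration by parts gives $\kappa^{(k)}(t)=\E[\tanh^{(k)}(g)\tanh^{(k)}(g')]$. So $\kappa\in C^2([-1,1])$ and $\kappa'>0$.

\begin{lemma}\label{lem:tanh}
Let $M$ be as in Theorem \ref{thm:gd}. With probability at least $1-\varepsilon'$ over $H^0$, the head is $\delta$-accurate at every point of $\Omega$ and $\|H^0\|_F^2\le2MLd/\varepsilon'$.
\end{lemma}

\begin{proof}
The kernel is the average over the rows $h$ of $H$ of $\tanh\ip hz\tanh\ip h{z'}$. For a Gaussian row, its mean on $\mathbb S\times\mathbb S$ is $\kappa(\ip z{z'})$. It suffices to control the Euclidean directional derivatives of order at most two, since these bound the intrinsic ones up to an absolute factor.

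Each such derivative is a sum of boundedly many terms. Each term is a product of two derivatives of $\tanh$ (possibly of order zero) and at most two factors $\ip hy$ with $\|y\|\le1$. As a function of $z$, $z'$ and the directions, which together have dimension at most $4Ld$, it is bounded and Lipschitz with constant $C(1+\|h\|)^3$. For a class with a $k$-dimensional parameter in a ball of bounded radius, and with such a constant $\Xi(h)$, the expected supremum of the deviation of an $M$-sample mean is at most $C\sqrt{k/M}\,\|\Xi\|_{L^2}$ \cite[Example 19.7, Corollary 19.35]{vdV}. At $H=H^0$ this is $C(Ld)^2/\sqrt M$.

Replacing a row $h$ by $h+h'$ changes each term by at most $C((1+\|h\|)^2\|h'\|+\|h'\|^2)$. By Cauchy--Schwarz, the expected supremum of the total error over $\|H-H^0\|_F\le s$ is at most
\[
C\Big(\frac{(Ld)^2+Ld\,s}{\sqrt M}+\frac{s^2}M\Big).
\]
Take $s=0$ for (H2) and $s^2=O(RLd)$ for (H3). For large $C_1$ the bound is at most $\delta\varepsilon'/2$. Both claims now follow from Markov's inequality.
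\end{proof}

From now on we work on this event, which is not needed for (H1). On $\Omega$ the number $B$ is polynomially bounded, so we may fix one inverse polynomial $\xi\le1$ below all the tolerances of Definition \ref{def:stat}. For (H3), bounds on the full gradient and Hessian imply the same bounds with $H$ held fixed.

On the $1/4$-neighborhood of $\Omega$, the first three derivatives of $F$ are bounded by a polynomial $\Lambda\ge1$. Indeed $\|e_v\|>1/4$ there, $U$ and $H$ are polynomially bounded, and the derivatives of the cross entropy are bounded whatever the scores. We take the step size
\[
\eta=\frac1{8\Lambda(F_0+1)} .
\]
A step from $\Omega$ has length at most $1/8$ and lowers $F$ by at least $\eta\|\nabla F\|^2/2$. By scale invariance $\nabla_{e_v}F$ is orthogonal to $e_v$. So a step does not decrease $\|e_v\|^2$, and increases it by at most $2\eta$ times the decrease of $F$. In particular, gradient steps preserve $\Omega$.

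\subsection{Proof of Theorem \ref{thm:gd}(a)}

Along the trajectory each $\|e_v\|^2$ grows by at most $1/4$ in total, so $1\le\|e_v\|\le2$. The sum $\sum_rb_r$ is conserved. The differences $b_r-b_{r'}$ are bounded on $\Omega$, because every category has a training sentence and that sentence has loss at most $F_0+1$. The trajectory therefore stays in a compact subset of $\Omega$, and its gradients tend to zero.

Let $\theta_\infty$ be an accumulation point. Since $F$ is analytic, the \L ojasiewicz inequality gives $|F-F(\theta_\infty)|^a\le C\|\nabla F\|$ near $\theta_\infty$, for some $a\in(0,1)$ and some $C$. In that neighborhood the length of a step is at most a constant times the decrease of $(F-F(\theta_\infty))^{1-a}$. So the trajectory converges to $\theta_\infty$, as in \cite{AMA}.

We now use \cite[Theorem 2]{Lee}: if a $C^1$ map of a manifold to itself has an invertible differential everywhere, then almost no trajectory converges to a fixed point at which the differential has an eigenvalue of modulus greater than one. It applies to $\theta\mapsto\theta-\eta\nabla F(\theta)$ on $\Omega$, since $\eta\Lambda<1$. Thus, almost surely, $\nabla F(\theta_\infty)=0$ and $\nabla^2F(\theta_\infty)\succeq0$. \qed

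\subsection{Proof of Theorem \ref{thm:gd}(b)}

We follow the coupling argument of \cite{Jin}. The algorithm runs $J$ rounds. A round starts at a \emph{checkpoint}, adds a uniform vector from the ball of radius $\varrho$, and takes $T$ gradient steps. The output is a uniformly random checkpoint. Let $D$ be the number of parameters, and set
\[
s=\frac1{4\eta\Lambda T},\qquad\mathfrak d=\min\Big\{\frac{\eta\xi^2}8,\frac{s^2}{8\eta T}\Big\},\qquad
J=\Big\lceil\frac{2(F_0+1)}{\varepsilon'\mathfrak d}\Big\rceil,\qquad\varrho=\frac{\min\{s,\xi\}}{8\Lambda J}.
\]
Choose $T\ge1/(\eta\Lambda)$ such that $J\sqrt D\,(1+\eta\xi)^{-T}/\varrho\le\varepsilon'/2$. Since $J/\varrho$ grows polynomially in $T$, a polynomial $T$ suffices.

The perturbations have total length at most $1/(8\Lambda)$, and raise $F$ by at most $1/8$ in total. By induction the iterates stay in $\Omega$ with $7/8\le\|e_v\|\le2$. The gradient steps lower $F$ by at most $F_0+1$ in total.

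Consider a checkpoint $\theta$ that is not $\delta$-stationary. If $\|\nabla F(\theta)\|>\xi$, the gradient still exceeds $\xi/2$ after the perturbation, and the first step lowers $F$ by at least $\mathfrak d$.

Otherwise $\mathcal H=\nabla^2F(\theta)$ has smallest eigenvalue $-\lambda<-\xi$, with unit eigenvector $y$. Call a starting point \emph{stuck} if its first $T$ iterates stay within distance $s\le1/4$ of $\theta$. Take two stuck points that differ by $ty$. Each step multiplies their difference by a matrix $I-\eta\mathcal H'$ with $\|\mathcal H'-\mathcal H\|\le\Lambda s$. The product of these $T$ matrices differs from the $T$-th power of $I-\eta\mathcal H$ by at most
\[
(1+\eta\lambda+\eta\Lambda s)^T-(1+\eta\lambda)^T\le(e^{1/4}-1)(1+\eta\lambda)^T .
\]
So the final distance is at least $|t|(1+\eta\xi)^T/2$. It is also at most $2s\le1/2$, and hence $|t|\le(1+\eta\xi)^{-T}$. Integrating over lines parallel to $y$, the perturbed point is stuck with probability at most $\sqrt D(1+\eta\xi)^{-T}/\varrho\le\varepsilon'/(2J)$. A point that is not stuck travels at least $s/2$ within $T$ steps. By Cauchy--Schwarz, these steps lower $F$ by at least $s^2/(8\eta T)\ge\mathfrak d$.

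With probability at least $1-\varepsilon'/2$, then, at most $(F_0+1)/\mathfrak d\le\varepsilon'J/2$ checkpoints fail to be $\delta$-stationary. Together with Lemma \ref{lem:tanh}, this proves the claim. \qed

\section{The Lower Bound}\label{app:lower}

A \emph{block} consists of $m$ sentences generated by one random sequence of concepts. Let $Y_1,Y_2,\dots$ be blocks that are independent given the random partition $\varphi$. Let $I_k$ be the expected Kullback--Leibler divergence of the law of $Y_k$, given the earlier blocks, from the uniform law on $\voc^{mL}$. We bound it by the second moment method.

\begin{lemma}\label{lem:info}
$I_k\le2/R_0$ for all $k\le R_0+1$.
\end{lemma}

\begin{proof}
The number $I_k\ge0$ is $mL\log n_w$ minus the conditional entropy of $Y_k$. It is nondecreasing in $k$, because the blocks are exchangeable. By the chain rule, $\sum_{k\le2R_0}I_k$ is the divergence of $(Y_1,\dots,Y_{2R_0})$ from the uniform law. This is at most the logarithm of the second moment of the likelihood ratio. It suffices to show that this second moment is at most $3$.

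Given $\varphi$, the $m$ words at one position of a block have likelihood ratio $n_c^{m-1}$ if they share a concept, and $0$ otherwise. Let $\varphi'$ be an independent copy of $\varphi$, and put
\[
\chi_{ab}=\frac{n_c^2}{n_w}\,\big|\varphi^{-1}(a)\cap\varphi'^{-1}(b)\big|-1\in[-1,n_c-1].
\]
These numbers sum to zero, and $(1+\chi)^m\le1+m\chi+m^2n_c^m\chi^2$ on this interval. The second moment is therefore
\[
\E\Big(\frac1{n_c^2}\sum_{a,b}(1+\chi_{ab})^m\Big)^{2R_0L}
\le\E\exp\Big(\frac{n_w}{n_c^3}\cdot\frac1{n_c^2}\sum_{a,b}\chi_{ab}^2\Big)
\le\E\exp\Big(\frac{n_w}{n_c^3}\chi_{11}^2\Big),
\]
where the last step is Jensen's inequality. Hoeffding's inequality for sampling without replacement gives $\mathbb P[|\chi_{11}|\ge t]\le2\exp(-2n_wt^2/n_c^3)$. Integrating this tail bounds the last expectation by $3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Condition on the category $r$ of the test sentence. The test sentence and the training sentence of its subcategory are distributed as two sentences of a new block. The familiar subcategories form $R$ earlier blocks if $\nspl\ge3$, and none if $\nspl=2$. All the remaining sentences are uniform and independent of everything else.

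Replace the two sentences of the new block by independent uniform sentences. The resulting law of the training set and the test sentence does not depend on $r$. In cases (a) and (b), Lemma \ref{lem:info} and Pinsker's inequality show that it is within total variation distance $1/\sqrt{R_0}$ of the true law. Averaging over $r$ bounds the success rate by $1/R+1/\sqrt{R_0}$.

For (c), let $p_{\bx}$ be the law of the second sentence of a block given that the first is $\bx$. It is proved in \cite[Section 5]{LBB} that the success rate is at most $1/R$ plus the average over $\bx$ of the permuted moment $\mathcal H_{2R-1}(p_{\bx})$. Their Lemma 3, with $\lambda=n_w^{-L}$, bounds this moment by $1/(2R)$ plus the total variation distance from $p_{\bx}$ to the uniform law. The average of that distance is at most $\sqrt{I_1/2}\le1/\sqrt{R_0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:special}]
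For each fixed $\varphi$ we have $\gamma=1$ and $\neff/(RL)\le1/L$. Theorem \ref{thm:gd}(a) applies with $\varepsilon'=1/\log n_w$ once $n_w$ is large, and gives expected error $O(1/\log n_w)$. Part (b) follows from Theorem \ref{thm:lower}(c), since $R_0\to\infty$.
\end{proof}

\end{document}
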